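# Multilevel coarsening makes the incremental SVD provably accurate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incremental SVD appends columns to a truncated SVD and then truncates again. It is widely used, although its error can be arbitrarily large. This paper shows that reordering the columns is enough to repair it. For every matrix with $n$ columns, multilevel coarsening by column matching yields an order in which the unmodified algorithm, with working rank $O(k\epsilon^{-1}\log^7 n)$, returns a $(1+\epsilon)$-optimal rank-$k$ approximation. The computed singular values are accurate to second order. No spectral gap, incoherence or statistical model is assumed. The result follows from a deterministic stability theorem for sequences of truncations. We also show that no order can improve the rate $k/\epsilon$ in general, and that a uniformly random order requires working rank $k/\epsilon^2$, up to logarithms.

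## 1 Introduction

A common way to compute the partial SVD of a large matrix is to build it up gradually. One stores $\ell$ singular triplets, appends one or more columns, and keeps the $\ell$ largest triplets of the result. This *incremental SVD* is standard in information retrieval and computer vision [2, 11, 17]. In the experiments of Desai, Ghashami and Phillips [6], it was usually more accurate than sketches that come with guarantees. Yet it fails completely on simple examples [8].

Ubaru and Saad [15] proposed to combine it with multilevel coarsening. They reduce the matrix by repeatedly matching columns in pairs, compute the SVD of the coarsest matrix, and restore the removed columns by SVD updates. Their theory covers one level of coarsening. For the updates they give experiments and a heuristic argument: the coarse matrix already captures the dominant subspace, so the remaining columns should disturb it only slightly.

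A good coarse matrix alone is not sufficient, as an example in Section 4.1 shows. We prove that the idea does work if the whole hierarchy is used to order the columns. Let $A\in\mathbb R^{m\times n}$ have singular values $\sigma_i$ and best rank-$k$ approximation $A_k$. In a coarse-to-fine order, with $\ell=O(k\epsilon^{-1}\log^7n)$, the computed approximation $\tilde A_k$ and singular values $\tilde\sigma_i$ satisfy

$$
\|A-\tilde A_k\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2,\qquad
0\le 1-\frac{\tilde\sigma_i^2}{\sigma_i^2}\le\Big(\frac{\epsilon\|A-A_k\|_F^2}{k\,\sigma_i^2}\Big)^2 .
$$

These bounds hold even when a truncation follows every single column. If the coarse columns may be rescaled and supplied in portions, working rank exactly $k$ gives a $(1+\epsilon)$-optimal approximation in the spectral norm.

The table shows the worst-case value of $\|A-\tilde A_k\|_F^2/\|A-A_k\|_F^2-1$ for column-by-column updates.

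| Order of the columns | Relative excess error | Source |
|---|---|---|
| Arbitrary | unbounded | [8] |
| Uniformly random | $\Omega(\sqrt{k/\ell}\,/\log^3\ell)$ | Theorem 5 |
| Coarse to fine | $O((k/\ell)\log^7 n)$ | Theorem 2 |
| Best possible, for $k\gtrsim\log\ell$ | $\Omega(k/\ell)$ | Theorem 4 |

Thus coarsening is optimal up to logarithms, and quadratically better than uniform sampling, as a way to drive the incremental SVD.

Section 2 reviews SVD updating and earlier analyses. Section 3 describes the coarsening algorithm, and Section 4 proves the error bounds. Section 5 compares it with other orders.

## 2 Background

We write $a_i$ for the columns of $A$, and set
$$M=AA^T,\qquad T_k=\|A-A_k\|_F^2,\qquad L=\lceil\log_2(2n)\rceil .$$
The norm $\|\cdot\|$ is the spectral norm, and $\preceq$ is the semidefinite order. Arithmetic is exact.

### 2.1 SVD updating

Given a rank-$\ell$ factorization $U\Sigma V^T$ and new columns $D$, the algorithm of Zha and Simon [17] computes the rank-$\ell$ truncated SVD of $[U\Sigma V^T,D]$. In terms of $B=U\Sigma^2U^T$, the update is
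$$B\leftarrow[B+DD^T]_\ell ,$$
where $[\cdot]_\ell$ keeps the $\ell$ largest eigenpairs. Ties are broken arbitrarily.

By induction, the final factors satisfy $AV=U\Sigma$. Hence $B\preceq M$ and $\tilde\sigma_i\le\sigma_i$. The leading $k$ triplets give $\tilde A_k=AV_kV_k^T$, so
$$
(A-\tilde A_k)(A-\tilde A_k)^T=M-[B]_k,\qquad
\|A-\tilde A_k\|_F^2=T_k+\sum_{i\le k}(\sigma_i^2-\tilde\sigma_i^2). \tag{1}
$$

### 2.2 Earlier analyses

The updates are exact for matrices with a low-rank-plus-shift structure [17]. For general matrices, the available bounds involve the discarded singular values, which may add up over the updates [3], or a truncation tolerance, which leaves the rank uncontrolled [18]. The algorithm can also converge to the wrong subspace on independent samples [1]. We know of no published a priori relative-error bound for general matrices.

Frequent Directions [7] changes the algorithm by shrinking all singular values at each step. It guarantees $\|M-B\|\le T_k/(\ell-k)$ in any order. We obtain this bound, up to logarithms, without shrinking. Our bound on the large singular values is stronger.

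The closest result in technique is that of Price and Xun [12]. They use a dyadic decomposition to analyze Oja's method on arbitrary streams with a large spectral gap. We use a related device, the triangular truncation inequality of Kwapień and Pełczyński [10], but need no gap.

### 2.3 Column scores

Fix $\rho>0$. The coarsening uses any numbers $s_i$ and $d$ with
$$
s_i\ge a_i^T(M+\rho I)^{-1}a_i,\qquad d\ge\max\Big(1,\sum_i s_i\Big).
$$
The simplest choice is $s_i=\|a_i\|^2/\rho$. The smallest choice is given by the ridge leverage scores, whose sum is
$$
\sum_i\frac{\sigma_i^2}{\sigma_i^2+\rho}\le k+\frac{T_k}{\rho}. \tag{2}
$$
For $\rho$ of order $\epsilon T_k/k$, valid scores with sum $O(k/\epsilon)$ can be found by a randomized method in time $\tilde O(\mathrm{nnz}(A)+(m+n)k^2/\epsilon^2)$ [4].

## 3 Coarsening

### 3.1 Coarsening by column matching

To *split* an even set of columns, match them in pairs and send one member of each pair to each half. Any perfect matching may be used, for example one based on inner products as in [15]. The members of each pair are assigned by a fair coin, or by the deterministic rule in Lemma 3.

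> **Algorithm 1: multilevel coarsening**
>
> **Input:** scores $s_i$ and a parameter $\eta\in(0,1]$.
>
> Let $g$ be the least power of two with $g\ge2^{14}L^3/\eta$. Set $\gamma=2^{-14}\eta^2/(gL)$ and $W_0=\{1,\dots,n\}$.
>
> For $p=0,1,\dots$:
>
> 1. *Freeze* every $i\in W_p$ with $2^ps_i>\gamma$. Freeze fewer than $2g$ further indices, so that the remaining set $S_p$ has size divisible by $2g$. Give each newly frozen index the weight $w_i=2^p$.
> 2. If $S_p$ is empty, set $P=p$ and stop.
> 3. Split $S_p$, and call one half $W_{p+1}$.
> 4. Split the other half for $\log_2g$ more rounds. The resulting $g$ sets are the *segments* of level $p$.

Let $J_p$ contain the indices frozen at levels $0,\dots,p$. The coarse matrix is $C=[\sqrt{w_i}\,a_i]_{i\in J_P}$, with $c=|J_P|$ columns. Since $1\le|W_P|\le n2^{-P}$, we have $P<L$.

Unlike the method in [15], Algorithm 1 has no angle threshold, chooses the survivor of each pair differently, and freezes important columns. Repeated halving is a known technique [13], as is setting aside columns of high leverage [9].

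**Computational cost.** With coin flips and consecutive pairs, Algorithm 1 takes $O(n\log g)$ operations once the scores are known.

### 3.2 Incremental SVD

List the segments of level $P-1$ first, then those of level $P-2$, and so on. This gives two ways to present $A$ as $[D_0,D_1,\dots,D_N]$.

* In the **coarse-to-fine order**, $D_0$ holds the frozen columns, unscaled, and $D_j$ holds the $j$-th segment. This is a permutation of $A$.
* In the **scaled presentation**, $D_0=2^{-P/2}C$. Each segment of level $p$ is supplemented by the columns $(w_i2^{-p-1}/g)^{1/2}a_i$ for $i\in J_p$.

In the scaled presentation, the squared coefficients of a column frozen at level $p$ sum to
$$2^p\Big(2^{-P}+\sum_{p'=p}^{P-1}2^{-p'-1}\Big)=1 .$$
Thus $\sum_jD_jD_j^T=M$ in both cases.

We start from the rank-$\ell$ truncated SVD of $D_0$ and append $D_1,\dots,D_N$. The columns of each $D_j$ may arrive in any order, singly or in blocks of any size.

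## 4 Analysis

### 4.1 Stability of repeated truncation

We first show why a good starting matrix is not enough. Work in the span of $e_0,\dots,e_\ell$, and start from $B_0=\sum_{j=1}^\ell2^je_je_j^T$.

Let $w$ be the current unit null vector, and let $b$ be a unit eigenvector with eigenvalue $\mu>0$. Appending a small column $\delta(b+w)$ rotates the pair $(b,w)$ through the angle $\delta^2/\mu+O(\delta^4)$ and increases $\mu$ by $\delta^2+O(\delta^4)$. A quarter turn in small steps therefore uses columns of total squared norm $2(e^{\pi/2}-1)\mu+o(1)<8\mu$.

Perform such turns in the planes $(e_0,e_1),(e_1,e_2),\dots$. The appended columns satisfy $DD^T\preceq24(B_0+I)$, so one block update would discard a matrix of norm at most $24$. Column by column, however, $e_\ell$ ends up in the null space, and the error is at least $2^\ell$.

We will show that this cannot happen when the constant $24$ is replaced by a small enough number. The first lemma is a form of the inequality in [10].

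**Lemma 1.** *Let $0=P_1\preceq P_2\preceq\dots\preceq P_r$ and $Z=[z_1,\dots,z_r]$, with $r\le n$. Then*
$$\|[P_1z_1,\dots,P_rz_r]\|\le L\,\|P_r\|\,\|Z\| .$$

**Proof.** Write $P_{s+1}-P_s=F_sF_s^T$ and $F=[F_1,\dots,F_{r-1}]$, so that $\|F\|^2=\|P_r\|$. The matrix to be bounded is $FK$, where $K$ keeps the blocks $F_s^Tz_t$ of $F^TZ$ with $s<t$ and is zero elsewhere.

Sort these pairs by the leading binary digit in which $s-1$ and $t-1$ differ. For each of the at most $L$ digits, the pairs form rectangles with disjoint rows and disjoint columns. Each digit therefore contributes a matrix of norm at most $\|F^TZ\|$. Hence $\|K\|\le L\|F\|\|Z\|$. $\square$

The invariant we propagate is $M\preceq f_\lambda(B)$, where
$$
f_\lambda(x)=x+\frac{\lambda^2}{x+\lambda}.
$$
For $x\ge0$ and $\lambda>0$, this function increases in both $x$ and $\lambda$, and $f_\lambda(x)\le x+\lambda$.

**Lemma 2.** *Let $B_0\succeq0$ have rank at most $\ell$. Let $D$ have at most $n$ columns and satisfy*
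$$DD^T\preceq h(B_0+\lambda I),\qquad 0<h\le \frac1{300L^3}.$$
*Append its columns in any order and in any blocks, and let $B'$ be the result. Then*
$$
f_\lambda(B_0)+DD^T\preceq f_{\lambda'}(B'),\qquad \lambda'=\lambda\,(1+h+1500L^3h^2).
$$

**Proof.** By scaling, take $\lambda=1$. Put $H=B_0+I$ and $|X|=\|H^{1/2}XH^{1/2}\|$. Then $\|X\|\le|X|$ and $\|H^{-1/2}D\|\le\sqrt h$.

Number the columns of $D$ in order of arrival, and write
$$B_t=B_{t-1}+a_ta_t^T-\Delta_t,\qquad E_t=\sum_{s\le t}\Delta_s .$$
Here $\Delta_t$ is the discarded matrix, which is zero if no truncation follows column $t$. The matrix being truncated is at most $B_0+DD^T$. The latter is at most $h$ on the null space of $B_0$, which has codimension at most $\ell$. Thus $\|\Delta_t\|\le h$.

*A recursion for the resolvent.* For $0<\theta\le1$, let
$$\psi(x)=\frac{\theta x}{x+\theta},\qquad R_t=\theta(B_t+\theta I)^{-1}=I-\frac{\psi(B_t)}{\theta}.$$
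By the Sherman–Morrison formula, appending $a_t$ increases $\psi(B)$ by $x_tx_t^T$, where $x_t=c_tR_{t-1}a_t$ and $0<c_t\le1$. Truncation decreases $\psi(B)$ by $\psi(\Delta_t)$. Setting $X_t=\sum_{s\le t}x_sx_s^T$ and $Y_t=\sum_{s\le t}\psi(\Delta_s)$, we get
$$
X_t-Y_t=\psi(B_t)-\psi(B_0)=\theta(R_0-R_t). \tag{3}
$$
Consequently,
$$x_t=c_t\big(R_0-\theta^{-1}X_{t-1}+\theta^{-1}Y_{t-1}\big)a_t .$$
We have $|R_0|\le1$, because $\theta(x+1)\le x+\theta$. Apply Lemma 1 to the increasing sequences $H^{1/2}X_{s-1}H^{1/2}$ and $H^{1/2}Y_{s-1}H^{1/2}$, with $z_s=H^{-1/2}a_s$. This gives
$$
|X_t|\le h\Big(1+\frac L\theta\big(|X_{t-1}|+|Y_{t-1}|\big)\Big)^2. \tag{4}
$$
We use (4) with two values of $\theta$.

*A rough bound.* Take $\theta=36L^2h\le1/4$. Since $\|\Delta_s\|\le\theta$, we have $E_t\preceq2Y_t$. Also $H\preceq B_t+I+E_t$, so
$$|R_t|=\|R_t^{1/2}HR_t^{1/2}\|\le1+\|E_t\|\le1+2|Y_t| .$$
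By (3), $Y_t\preceq X_t+\theta R_t$. Therefore $|Y_t|\le2(|X_t|+\theta)$.

If $|X_{t-1}|\le\theta$, then $|Y_{t-1}|\le4\theta$, and (4) gives $|X_t|\le h(1+5L)^2\le\theta$. By induction, for every $t$,
$$
|E_t|\le8\theta=288L^2h. \tag{5}
$$

*A sharp bound.* Now take $\theta=1$, and put $\kappa=300L^3h\le1$. The matrices $E_t$ do not depend on $\theta$, and $Y_t\preceq E_t$. If $|X_{t-1}|\le4h$, then (4) and (5) give
$$|X_t|\le h(1+\kappa)^2\le h(1+3\kappa)\le4h .$$
So these inequalities hold for all $t$.

Drop the subscripts at the final step. Since $f_1(x)=x+1-\psi(x)$ and $\Delta_t-\psi(\Delta_t)\preceq h\Delta_t$, equation (3) yields
$$
f_1(B_0)+DD^T-f_1(B')=X+E-Y\preceq X+hE\preceq h(1+4\kappa)H^{-1}.
$$
Moreover, $B'+I\preceq(1+h)H$ and $(1+4\kappa)(1+h)\le1+5\kappa$. The right side is therefore at most $(\lambda'-1)(B'+I)^{-1}$. The scalar inequality $f_{\lambda'}(x)-f_1(x)\ge(\lambda'-1)/(x+1)$ completes the proof. $\square$

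It is essential that the coefficient of $h$ in $\lambda'$ equals one. The error then grows at the same rate as the data. Any larger constant would cost a power of $n$.

Consider a partitioned matrix $[D_0,\dots,D_N]$ with at most $n$ columns in each part, and put $M_j=\sum_{i\le j}D_iD_i^T$. We call it *$(\eta,\rho)$-regular*, with clock $0<\tau_0<\dots<\tau_N=1$, if for all $j\ge1$,
$$
h_j:=\frac{\tau_j}{\tau_{j-1}}-1\le\frac{\eta}{2^{14}L^3},\qquad
D_jD_j^T\preceq h_j\big((1+\eta)M_{j-1}+\eta\rho\,\tau_{j-1}I\big). \tag{6}
$$
In words, each segment is dominated by a proportional share of the preceding data, plus a small multiple of the identity.

**Theorem 1.** *Let $0<\eta\le1$. On an $(\eta,\rho)$-regular matrix, the incremental SVD with any working rank $\ell$ returns $B$ with*
$$
0\preceq M_N-B\preceq\lambda^2(B+\lambda I)^{-1},\qquad
\lambda=\tau_0^{-3\eta}\max\Big(\rho,\ \frac{\sigma_{\ell+1}^2(D_0)}{\tau_0}\Big). \tag{7}
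$$
*This holds for all orders and block sizes within the segments.*

**Proof.** Let $B^{(j)}$ be the state after $D_j$. Put
$$\lambda_0=\max\big(\rho\tau_0,\sigma^2_{\ell+1}(D_0)\big),\qquad \lambda_j=\lambda_0(\tau_j/\tau_0)^{1+3\eta}.$$
Then $\lambda_j\ge\rho\tau_j$ and $\lambda_N=\lambda$. We prove $M_j\preceq f_{\lambda_j}(B^{(j)})$ by induction.

For $j=0$, the matrix $M_0-B^{(0)}$ has norm at most $\lambda_0$ and is supported on the null space of $B^{(0)}$. Since $f_{\lambda_0}(0)=\lambda_0$, the claim holds.

For $j\ge1$, the induction hypothesis gives $M_{j-1}\preceq B^{(j-1)}+\lambda_{j-1}I$. By (6), Lemma 2 applies with $h=(1+2\eta)h_j$. We have $1500L^3h\le\eta/3$, so
$$
1+h+1500L^3h^2\le1+(1+3\eta)h_j\le(1+h_j)^{1+3\eta}.
$$
Hence $M_j\preceq f_{\lambda_{j-1}}(B^{(j-1)})+D_jD_j^T\preceq f_{\lambda_j}(B^{(j)})$. $\square$

The error in (7) is smallest in the directions where $B$ is largest. When $M_N=M$, comparing eigenvalues gives $\sigma_i^2\le f_\lambda(\tilde\sigma_i^2)\le\tilde\sigma_i^2+\lambda$. It follows that
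$$
\|M-B\|\le\lambda,\qquad 0\le\sigma_i^2-\tilde\sigma_i^2\le\min\big(\lambda,\ \lambda^2/\sigma_i^2\big). \tag{8}
$$

### 4.2 Coarsening produces a regular order

We use two results of Tropp [14]. For symmetric matrices of order $r$ and independent fair signs $\varepsilon_e$,
$$
\Pr\Big(\Big\|\sum_e\varepsilon_eY_e\Big\|\ge t\Big)\le2r\exp\Big(\frac{-t^2}{2\|\sum_eY_e^2\|}\Big),\qquad
\mathbb E\operatorname{tr}e^{X+\varepsilon Y}\le\operatorname{tr}e^{X+Y^2/2}. \tag{9}
$$

**Lemma 3.** *Let $Z_i\succeq0$, $i\in S$, have order at most $n+1$, with $\|Z_i\|\le\beta$ and $\|\sum_SZ_i\|\le\nu$. Fix a perfect matching of $S$. With probability at least $1-4n(2n)^{-9}$, both halves $S'$ of a random split satisfy*
$$\Big\|\sum_{S'}Z_i-\tfrac12\sum_SZ_i\Big\|\le t:=3\sqrt{\beta\nu L}.$$
*Such a split can also be found deterministically.*

**Proof.** For a pair $e=\{i,j\}$, let $Y_e=(Z_i-Z_j)/2$. The deviation is $\pm\sum_e\varepsilon_eY_e$. Since $Y_e^2\preceq(Z_i^2+Z_j^2)/2$, we have $\|\sum_eY_e^2\|\le\beta\nu/2$. The first inequality in (9) gives the probability bound.

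For the deterministic version we use pessimistic estimators [16]. Put $\vartheta=2t/(\beta\nu)$. By the second inequality in (9), the signs can be chosen successively so that
$$
\sum_{\pm}\operatorname{tr}\exp\Big(\pm\vartheta\sum_{e\le j}\varepsilon_eY_e+\frac{\vartheta^2}2\sum_{e>j}Y_e^2\Big)
$$
does not increase with $j$. The final deviation is then at most $\ln(2n+2)/\vartheta+\vartheta\beta\nu/4\le t$. $\square$

**Lemma 4.** *The output of Algorithm 1 has the following properties. They hold always with the deterministic rule, and with probability at least $1-1/n$ with coin flips.*

1. *The number of coarse columns is $c=O(dL^4/\eta^3)$.*
2. *The coarse matrix satisfies $CC^T\preceq M+\frac\eta3(M+\rho I)$.*
3. *Both presentations in Section 3.2 are $(\eta,\rho)$-regular, with $\tau_0=2^{-P}$.*

**Proof.** Let $u_i=(M+\rho I)^{-1/2}a_i$, regarded as a vector in the range of $A$. Put $Z_i=\operatorname{diag}(u_iu_i^T,\ s_i/d)$. Then $\|Z_i\|\le s_i$ and $Z:=\sum_iZ_i\preceq I$.

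For a set $S$ obtained from $S_p$ by $r\ge0$ splits within level $p$, define
$$
\Gamma(S)=\sum_{i\in J_p}w_iZ_i+2^{p+r}\sum_{i\in S}Z_i .
$$
Initially $\Gamma(S_0)=Z$. Freezing columns does not change $\Gamma$.

Suppose that $\|\Gamma(S)-Z\|\le1$. Then Lemma 3 applies with $\beta=\gamma2^{-p}$ and $\nu=2^{1-p-r}$. It shows that the next split changes $\Gamma$ by at most $9\sqrt{2^r\gamma L}$.

Every set is reached by fewer than $L$ splits with $r=0$ at earlier levels, followed by at most one split for each $r=0,\dots,\log_2g$. By induction, every set satisfies
$$
\|\Gamma(S)-Z\|\le9\sqrt{\gamma L}\,\big(L+3.5\sqrt g\big)\le36\sqrt{\gamma gL}\le\zeta:=\eta/3. \tag{10}
$$
There are fewer than $2n$ splits, so a union bound gives the stated probability.

Apply (10) to the empty set $S_P$. The leading block gives property 2. The last diagonal entry gives $\sum_{J_P}w_is_i\le2d$. At most $2d/\gamma$ columns are therefore frozen because of their scores, and at most $2gL$ for divisibility. This proves property 1.

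For property 3, start the clock at $2^{-P}$ and advance it by $2^{-p-1}/g$ for each segment of level $p$. Then $\tau_N=1$ and $h_j\le1/g$.

Consider first the scaled presentation. By (10), the matrices $D_0D_0^T/\tau_0$ and $D_jD_j^T/(\tau_j-\tau_{j-1})$ all lie between $(1-\zeta)M-\zeta\rho I$ and $(1+\zeta)M+\zeta\rho I$. Summing the lower bounds gives
$$M_{j-1}\succeq\tau_{j-1}\big((1-\zeta)M-\zeta\rho I\big).$$
Substituting this into the upper bound gives
$$
D_jD_j^T\preceq h_j\Big(\frac{1+\zeta}{1-\zeta}M_{j-1}+\frac{2\zeta}{1-\zeta}\rho\,\tau_{j-1}I\Big),
$$
which implies (6).

Passing to the coarse-to-fine order moves all portions of the frozen columns into $D_0$. This increases each $M_{j-1}$ and decreases each $D_jD_j^T$ with $j\ge1$. So (6) still holds. $\square$

### 4.3 Error bounds

The next two theorems hold whenever the conclusions of Lemma 4 do. Let $0<\epsilon\le1$. We assume $T_k>0$, since otherwise the algorithm is exact for $\ell\ge k$.

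**Theorem 2.** *Let $A$ be any matrix. Run Algorithm 1 with $\eta=1/L$, so that $c=O(d\log^7n)$. In the coarse-to-fine order, the incremental SVD with any working rank $\ell\ge c$ satisfies the matrix inequality in (7), and hence (8), with $\lambda=8\rho$.*

*In particular, take $\rho=\epsilon T_k/(8k)$ and scores with sum $O(k/\epsilon)$, which exist by (2). Then $c=O(k\epsilon^{-1}\log^7n)$, and*
$$
\|A-\tilde A_k\|_F^2\le(1+\epsilon)T_k,\qquad
\|A-\tilde A_k\|^2\le\sigma_{k+1}^2+\frac{\epsilon T_k}k,\qquad
\sigma_i^2-\tilde\sigma_i^2\le\frac{(\epsilon T_k/k)^2}{\sigma_i^2}.
$$

**Proof.** We have $\sigma_{\ell+1}(D_0)=0$ and $\tau_0^{-3\eta}=2^{3P/L}\le8$. Theorem 1 and the monotonicity of $f_\lambda$ in $\lambda$ give the first assertion.

*Frobenius norm error.* By (1) and (8), $\|A-\tilde A_k\|_F^2\le T_k+k\lambda$.

*Spectral norm error.* By (1), $\|A-\tilde A_k\|^2\le\|M-B\|+\tilde\sigma_{k+1}^2\le\lambda+\sigma_{k+1}^2$.

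The singular value bound is (8). $\square$

Column norms alone already give an additive bound. With $\rho=\epsilon\|A\|_F^2/8$ and $s_i=\|a_i\|^2/\rho$, working rank $O(\epsilon^{-1}\log^7n)$ gives $\|M-B\|\le\epsilon\|A\|_F^2$. This has the form of the one-level estimate in [15], but it covers all levels and all updates, and it bounds the number of coarse columns.

The original Zha–Simon method keeps exactly $k$ triplets. The scaled presentation covers this case.

**Theorem 3.** *Let $0<\rho\le\sigma_{k+1}^2$. Run Algorithm 1 with $\eta=\epsilon/(6L)$, so that $c=O(d\epsilon^{-3}\log^7n)$. On the scaled presentation, the incremental SVD with working rank $k$ returns $U$ and $\tilde\sigma_i$ with*
$$
\|A-UU^TA\|^2\le(1+\epsilon)\sigma_{k+1}^2,\qquad
0\le\sigma_i^2-\tilde\sigma_i^2\le(1+\epsilon)^2\frac{\sigma_{k+1}^4}{\sigma_i^2}\quad(i\le k).
$$

**Proof.** By Lemma 4, $\sigma_{k+1}^2(D_0)/\tau_0=\sigma_{k+1}^2(C)\le(1+\epsilon/9)\sigma_{k+1}^2$. Also $\tau_0^{-3\eta}\le2^{\epsilon/2}$. Thus $\lambda\le(1+\epsilon)\sigma_{k+1}^2$ in Theorem 1. Since $(I-UU^T)B=0$, we have $\|A-UU^TA\|^2\le\|M-B\|$. Now apply (8). $\square$

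## 5 Comparisons

In this section the columns are appended one at a time.

### 5.1 The best possible order

**Theorem 4.** *There are absolute constants $K,c_0>0$ with the following property. If $\ell\ge k\ge K\log(2\ell)$, there is a matrix $A$ such that every order of its columns gives*
$$\|A-\tilde A_k\|_F^2\ge(1+c_0k/\ell)\,T_k .$$

**Proof.** Let $G$ be an $r\times s$ standard Gaussian matrix. The average of its $j$ largest singular values is $j^{-1/2}$-Lipschitz in the Frobenius norm and has mean at most $\sqrt r+\sqrt s$. Gaussian concentration [5] therefore gives
$$
\Pr\big(\sigma_j(G)>\sqrt r+\sqrt s+t\big)\le e^{-jt^2/2}. \tag{11}
$$

Fix a small constant $\delta>0$. Let $n$ be the least multiple of $25$ with $n\ge\ell/\delta^2$. Let $A$ be $n\times n$ with independent $N(0,1/n)$ entries, and put $j=\lfloor k/4\rfloor$.

For a fixed order, let $A'$ contain the first $0.96n$ columns and $A''$ the rest. The state $U\Sigma$ after $A'$ is independent of $A''$. By (11), except with probability $3e^{-jn\delta^2/2}$,
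$$
\sigma_j(A')\le a:=1+\sqrt{0.96}+\delta,\qquad
\sigma_j(A'')\le b:=1.2+\delta,\qquad
\sigma_j(U^TA'')\le b':=0.2+2\delta .
$$
For $K$ large enough, these bounds hold for all $n!$ orders simultaneously with probability at least $3/4$.

The final $B$ is at most $YY^T$, where $Y=[U\Sigma,A'']$. Also $\sigma_j(\Sigma)\le\sigma_j(A')$. Thus, for $(x,y)$ in a subspace of codimension at most $3j$,
$$
\|U\Sigma x+A''y\|^2\le a^2\|x\|^2+2ab'\|x\|\|y\|+b^2\|y\|^2 .
$$
The largest eigenvalue of this quadratic form is at most $a^2+(ab')^2/(a^2-b^2)$. This is less than $3.983$ at $\delta=0$. For small $\delta$, we conclude that $\tilde\sigma_i^2\le3.99$ for all $i>3j$.

By the Marchenko–Pastur law, a fixed positive fraction of the $\sigma_i^2$ exceed $3.995$, with probability tending to one. Choose $\delta^2$ below this fraction and $K$ large. Then, with probability at least $3/4$, we have $\sigma_k^2\ge3.995$ and $T_k\le\|A\|_F^2\le2n$.

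Some matrix satisfies both events. By (1), its excess error is at least $0.005\,k/4$ in every order. Since $T_k=O(\ell)$, the theorem follows. $\square$

### 5.2 Uniform sampling

Starting from a uniform sample and adding further uniformly sampled columns amounts to using a random order.

**Theorem 5.** *Let $q=\lceil\log_2\ell\rceil+4$, and suppose $\ell\ge kq^2$. There is a matrix with at most $6\ell$ columns such that, in a uniformly random order,*
$$
\mathbb E\,\|A-\tilde A_k\|_F^2\ge\Big(1+\frac{1}{2100\,q^3}\sqrt{\frac k\ell}\,\Big)T_k .
$$

**Proof.** *The matrix.* Put
$$r=\big\lfloor\sqrt{\ell/k}\,/q\big\rfloor,\qquad \alpha^2=3qr,\qquad \beta=1/(3q).$$
The matrix has $4\ell$ orthonormal *background* columns and $k$ *components*, all in mutually orthogonal subspaces.

Each component is spanned by a unit vector $v$ and $r$ copies of the sum-zero hyperplane of $\mathbb R^q$, all orthogonal to one another. Each copy contributes a *group* of $q$ columns
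$$\alpha\xi_i+\beta v,\qquad \xi_i=e_i-\mathbf 1/q,\qquad i=1,\dots,q .$$
Each component also has one *heavy* column $\omega v$, where $\omega$ will be large. Projecting out the $k$ vectors $v$ shows that $T_k\le4\ell+krq\alpha^2\le7\ell$. The components have total dimension at most $krq<\ell$.

Give the columns independent uniform arrival times in $[0,1]$. Let $\mathcal G$ be the event that, by time $1/2$, at least $\ell$ background columns have arrived and no group is complete. Then
$$\Pr(\mathcal G^c)\le e^{-\ell/2}+kr2^{-q}\le1/8 .$$

*An invariant.* Within a component, let $\Xi$ be the span of the vectors $\xi_i$ whose columns have arrived, and let $\mathcal H=\Xi\oplus\operatorname{span}(v)$. We show that on $\mathcal G$ the following statements hold after each update.

* The matrix $B$ is block diagonal, and its background block is an orthogonal projector.
* Until its heavy column arrives, a component of $B$ has rank $\dim\Xi$. It thus has a unit null vector $u\in\mathcal H$.
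* Discards from a component occur only when a group is completed before the heavy column. Each has the form $\delta uu^T$, where $\delta<1$ and $u$ is the new null vector.

We first derive two consequences. In one component, let $M'$ be the sum of $aa^T$ over the arrived columns. The total discard $E=M'-B$ satisfies $\operatorname{tr}E\le r$.

For a group in which $j$ columns have arrived, put $Q=\sum\xi_i\xi_i^T$ and $z=\sum\xi_i$, summing over those columns. The nonzero eigenvalues of $Q$ belong to $\{1,1-j/q\}$, so $\|Q^+\|\le q$. Also $\|Q^+z\|=\sqrt{jq/(q-j)}\le q$ if $j<q$, while $z=0$ if $j=q$.

The first consequence is that every nonzero eigenvalue of the component exceeds one. Indeed, the quadratic form of $B$ on $\Xi$ is at least $\alpha^2/q-r=2r$. Before the heavy column arrives, the rank is $\dim\Xi$, which proves the claim. Afterwards, $B\succ I$ on all of $\mathcal H$ if $\omega$ is large.

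The second consequence concerns the null vectors. Let $y$ be the largest norm of the part of any null vector, up to the present time, in any group's hyperplane. The equation $M'u=Eu$, projected onto one hyperplane, reads
$$\alpha^2Qu'+\alpha\beta(u^Tv)z=(Eu)',$$
where the primes on vectors denote this projection. The vector $u'$ lies in the range of $Q$. Since $E$ is built from null vectors, $\|(Eu)'\|\le ry$. Hence $y\le q\beta/\alpha+qry/\alpha^2$, that is, $y\le1/(2\alpha)$. It follows that
$$
|u^Ta|\le\tfrac12+\beta<1\ \text{ for every group column }a,\qquad (u^Tv)^2\ge1-\frac1{12q}. \tag{12}
$$

*The induction step.* Suppose that a column $a$ completes a group before the heavy column arrives. On $\mathcal G$, the matrix $B$ already has rank $\ell$, and $\mathcal H$ does not change. If $u^Ta=0$, the rank is unchanged. Otherwise a new nonzero eigenvalue appears in this component. It is at most $(u^Ta)^2<1$, so it is the one discarded.

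Any other group column arriving before the heavy column raises both $\dim\Xi$ and the component's rank by one. In that case, and in all remaining cases, the nonzero component eigenvalues exceed one by the argument above. Any truncation therefore removes a background direction. This proves the invariant.

*The loss.* Let $r'$ groups be complete when the heavy column of a component arrives, and let $u$ be the null vector just before that moment. The vectors $\xi_i$ of a complete group sum to zero, so
$$\operatorname{tr}E\ge u^TEu=u^TM'u\ge r'q\beta^2(u^Tv)^2 .$$
Applying (12) to $u$ and to every discarded vector gives $v^TEv\ge r'/(18q)$.

The heavy column arrives after time $1-1/q$ with probability $1/q$, independently of the other columns. A given group is complete by that time with probability at least $1/4$. Thus $\mathbb E[r'\mathbf 1_{\mathcal G}]\ge r/(8q)$.

As $\omega\to\infty$, the top eigenvalues of $M$ and $B$ in each component are $v^TMv+o(1)$ and $v^TBv+o(1)$. These are the $k$ largest eigenvalues overall. By (1), the expected excess error is at least
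$$\frac{kr}{144q^2}-o(1)\ge\frac{\sqrt{k\ell}}{288q^3}-o(1).$$
Divide by $T_k\le7\ell$ and take $\omega$ large. $\square$

## 6 Conclusion

Every matrix has a column order in which the ordinary incremental SVD gives a relative-error approximation with nearly the smallest possible working rank. Multilevel column matching finds such an order, whereas uniform sampling can be quadratically worse. The underlying stability theorem is deterministic and applies to any sequence of columns satisfying (6).

The ordering requires a preliminary look at the data, so it does not replace Frequent Directions on streams that cannot be reordered. The constants and the factor $\log^7n$ are large, and we make no claim about practical parameter choices. Whether some order always achieves working rank $O(k/\epsilon)$, with no logarithmic factor, remains open.

## References

1. R. Arora, A. Cotter, and N. Srebro. Stochastic optimization of PCA with capped MSG. *NIPS*, 2013.
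2. M. Brand. Incremental singular value decomposition of uncertain data with missing values. *ECCV*, 2002.
3. Y. Chahlaoui, K. Gallivan, and P. Van Dooren. Recursive calculation of dominant singular subspaces. *SIAM J. Matrix Anal. Appl.*, 25, 2003.
4. M. B. Cohen, C. Musco, and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. *SODA*, 2017.
5. K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
6. A. Desai, M. Ghashami, and J. M. Phillips. Improved practical matrix sketching with guarantees. arXiv:1501.06561.
7. M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff. Frequent Directions: simple and deterministic matrix sketching. *SIAM J. Comput.*, 45, 2016.
8. M. Ghashami and J. M. Phillips. Relative errors for deterministic low-rank matrix approximations. *SODA*, 2014.
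9. I. Koutis. Simple parallel and distributed algorithms for spectral graph sparsification. *SPAA*, 2014.
10. S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 34, 1970.
11. A. Levy and M. Lindenbaum. Sequential Karhunen–Loeve basis extraction and its application to images. *IEEE Trans. Image Process.*, 9, 2000.
12. E. Price and Z. Xun. Spectral guarantees for adversarial streaming PCA. *FOCS*, 2024.
13. M. Rudelson. Almost orthogonal submatrices of an orthogonal matrix. *Israel J. Math.*, 111, 1999.
14. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.
15. S. Ubaru and Y. Saad. Sampling and multilevel coarsening algorithms for fast matrix approximations. arXiv:1711.00439.
16. A. Wigderson and D. Xiao. Derandomizing the Ahlswede–Winter matrix-valued Chernoff bound using pessimistic estimators, and applications. *Theory Comput.*, 4, 2008.
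17. H. Zha and H. D. Simon. On updating problems in latent semantic indexing. *SIAM J. Sci. Comput.*, 21, 1999.
18. Y. Zhang. An improved incremental singular value decomposition and new error bounds. arXiv:2204.05398.
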